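# Necessary and sufficient conditions for the MISE expansion of the multivariate weighted log-normal kernel estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the densities for which the multivariate weighted log-normal (LN) kernel estimator has its usual mean integrated squared error (MISE). The dimension $d$, the weights and the nonsingular correlation matrix are arbitrary but fixed, and the smoothing parameters are kept in fixed ratios. The best MISE is $O(n^{-4/(d+4)})$ if and only if the density and its leading bias coefficient are square integrable and the integrals of the squared gradient over dyadic boundary layers stay bounded. The two-term expansion of Igarashi holds if and only if, in addition, these integrals tend to zero. At the weight $-5/4$, square-root behavior at the boundary adds a term of leading order, which we compute.

*Keywords:* nonparametric density estimation; boundary problem; asymmetric kernel; saturation; inverse theorem

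*MSC:* 62G07; 62G20; 41A40

## 1. Introduction

For non-negative data, a symmetric kernel puts mass outside the support, and the resulting density estimator is biased near the boundary. Asymmetric kernels avoid this defect. Chen (2000) used gamma kernels, Igarashi (2016a) used weighted LN kernels, and Bouezmarni and Rombouts (2010) treated multivariate data by product kernels. Igarashi (2016b) introduced the multivariate weighted LN kernel, which allows correlation, and derived a two-term expansion of the MISE. His theorem assumes that the density and its first two derivatives are bounded, that the second derivatives are Hölder continuous, that certain weighted integrals are finite, and that moments of order greater than $5d-1$ exist.

Later work has treated other non-product kernels (Kakizawa (2022)), bias correction (Igarashi and Kakizawa (2020)), and minimax rates over Hölder classes (Bertin and Klutchnikoff (2011) and Ouimet (2026)). For symmetric kernels, Kabgani and Lotfian (2026) derived the expansion from weak second derivatives, and van Eeden (1985) showed how singularities of the density change it. As far as we know, only sufficient conditions are available for multivariate asymmetric kernels.

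Necessary conditions belong to saturation theory. For univariate Kantorovich-type operators, see Maier (1978), Totik (1984), and Ditzian and Totik (1987). We borrow from that theory the use of duality, and the iteration of a Bernstein-type inequality due to Berens and Lorentz (1972). The new difficulty is that the bias is governed by a non-symmetric degenerate elliptic operator on a domain with corners, and square integrability of the bias coefficient does not in general decide the rate.

In Section 2, we show that one further quantity, a boundary energy, decides both the rate and the validity of the expansion. Section 3 gives examples. All proofs are in the Appendix.

## 2. Multivariate weighted LN kernel estimator

Let $\Omega=(0,\infty)^d$. We write $\|\cdot\|$ for the norm of $L^2=L^2(\Omega)$ and $\|\cdot\|_A$ for that of $L^2(A)$. The derivatives $f_j,f_{jk}$ are taken in the sense of distributions on $\Omega$. Fix $c_1,\dots,c_d>0$, $\nu\in\mathbb R^d$, and a positive definite correlation matrix $R=(\rho_{jk})$. Put

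$$\gamma=\mathcal Lf=\sum_{j=1}^dc_j\Big(\nu_j+\frac32\Big)f_j+\frac12\sum_{j,k=1}^d\rho_{jk}(c_jc_kx_jx_k)^{1/2}f_{jk}.$$

We consider the following assumptions, of which only B1 is in force throughout.

- **B1.** $X_1,\dots,X_n$ is a random sample from a density $f$ on $\Omega$, and the smoothing parameters are $b_j=c_jb$, $b>0$.
- **B2.** $f\in L^2$ and $\gamma\in L^2$.
- **B3.** $f_j\in L^2$ and $(x_jx_k)^{1/2}f_{jk}\in L^2$ for all $j,k$.

Let $Z\sim N(0,R)$, and let $K_b(x,\cdot)$ be the density of the vector $Y$ given by

$$Y_j=(x_j+b_j)\exp(\nu_j\sigma_j^2+\sigma_jZ_j),\qquad \sigma_j^2=\log\Big(1+\frac{b_j}{x_j+b_j}\Big).$$

The weighted LN kernel estimator is

$$\hat f_b(x)=\frac1n\sum_{i=1}^nK_b(x,X_i).\tag{1}$$

Igarashi (2016b) considered the case in which all off-diagonal elements of $R$ are equal. His variance constant is

$$\mathcal V(f)=\frac{1}{(4\pi)^{d/2}|R|^{1/2}}\int_\Omega f(x)\prod_{j=1}^d(c_jx_j)^{-1/2}dx\in(0,\infty].$$

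Under B2, $f\in H^2_{loc}(\Omega)$ by elliptic regularity. With $m(x)=\min_jx_j/c_j$ and $A_t=\{x:t<m(x)\le2t\}$, we define the *boundary energy*

$$\mathcal E(f)=\limsup_{t\to0}\int_{A_t}\sum_{j=1}^dc_j^2f_j^2(x)\,dx\in[0,\infty].$$

We begin with the integrated bias and variance of the estimator (1).

**Theorem 1** *Assume B1 and let $b\to0$.*

*(i) If $f\in L^2$, then $nb^{d/2}\int_\Omega V[\hat f_b(x)]dx\to\mathcal V(f)$.*

*(ii) If B2 fails, then $b^{-2}\|Bias[\hat f_b]\|^2\to\infty$. If B2 holds, then $\liminf b^{-2}\|Bias[\hat f_b]\|^2\ge\|\gamma\|^2$ and*

$$C^{-1}\mathcal E(f)\le\limsup b^{-2}\|Bias[\hat f_b]\|^2-\|\gamma\|^2\le C\mathcal E(f),\tag{2}$$

*where $C$ depends only on $d$, $R$ and $\nu$.*

*(iii) If B2 holds and $\mathcal E(f)<\infty$, then $\mathcal V(f)<\infty$.*

Our main result concerns $MISE[\hat f_b]=E\|\hat f_b-f\|^2$, its infimum $M_n=\inf_{b>0}MISE[\hat f_b]$, and the expansion

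$$MISE[\hat f_b]=b^2\|\gamma\|^2+n^{-1}b^{-d/2}\mathcal V(f)+o(b^2+n^{-1}b^{-d/2}).\tag{3}$$

**Theorem 2** *Assume B1.*

*(i) $M_n=O(n^{-4/(d+4)})$ if and only if B2 holds and $\mathcal E(f)<\infty$.*

*(ii) The following are equivalent:*

- *(a) (3) holds, with finite coefficients, for every sequence $b=b(n)\to0$;*
- *(b) (3) holds, with finite coefficients, for $b=n^{-2/(d+4)}$;*
- *(c) B2 holds and $\mathcal E(f)=0$.*

*In this case,*

$$\lim_{n\to\infty}n^{4/(d+4)}M_n=\frac{d+4}{d^{d/(d+4)}4^{4/(d+4)}}\|\gamma\|^{2d/(d+4)}\mathcal V(f)^{4/(d+4)}.\tag{4}$$

*If also $\gamma\ne0$, the limit is attained by $b^*=\{d\,\mathcal V(f)/(4n\|\gamma\|^2)\}^{2/(d+4)}$.*

*(iii) $M_n=o(n^{-4/(d+4)})$ if and only if B2 holds, $\mathcal E(f)=0$ and $\gamma=0$.*

Note that B3 implies (c). Indeed, Poincaré's inequality on unit cubes gives $\|f\|^2\le C\|\nabla f\|^2+2$, and the rest is immediate. Now B3 consists of the first two parts of assumption A4 in Igarashi (2016b). Hence his Theorem 2 remains true without A3, without A5, and without the last part of A4. The restriction $nb^d\to\infty$ in his A2, which excludes $b^*$ when $d\ge4$, is not needed either.

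The weight $-5/4$ is of special interest, since it minimizes the univariate asymptotic MISE (Igarashi (2016a)). At this weight, (3) can miss a term. Let $x_{-j}$ denote $x$ with $x_j$ deleted.

**Theorem 3** *Assume B1 and B2. Suppose that there are $\phi^{(j)}\in L^2((0,\infty)^{d-1})$, with $\phi^{(j)}=0$ unless $\nu_j=-5/4$, such that*

$$\lim_{t\to0}\int_{A_t}\Big\{f_j(x)-\frac{\phi^{(j)}(x_{-j})}{2x_j^{1/2}}1(x_j\le2c_jt)\Big\}^2dx=0,\qquad j=1,\dots,d\tag{5}$$

*(for $d=1$, $\phi^{(1)}$ is a constant). Then (3) and (4) hold with $\|\gamma\|^2$ replaced by*

$$\|\gamma\|^2+\Big(\frac32-2\log2\Big)\sum_{j=1}^dc_j^2\int\{\phi^{(j)}(x_{-j})\}^2dx_{-j}.$$

Finally, we ask when the simpler condition B3 is necessary.

**Theorem 4** *Assume B1.*

*(i) The rate $M_n=O(n^{-4/(d+4)})$, the statement (a) of Theorem 2, and B3 are equivalent in each of the following cases:*

1. *$R=I$ and $\min_j\nu_j>-5/4$;*
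2. *$\min_j\nu_j\ge-1$, and either $d=2$ or $\rho_{jk}\le0$ for all $j\ne k$;*
3. *$d=1$ and $\nu_1\ne-5/4$.*

*(ii) Suppose that $d\ge2$ and $\min_j\nu_j\le-5/4$, or that $d=1$ and $\nu_1=-5/4$. For every $R$, there are three densities satisfying B2 such that the first satisfies (a) but not B3, the second attains the rate but violates (a), and the third does not attain the rate.*

Thus $-5/4$ is the exact threshold for product kernels with $d\ge2$. The theorem also classifies, for every correlation, the four weights $0,-1/2,-5/4,-3/2$ in the bivariate simulations of Igarashi (2016b). The same threshold occurs in the $L^2$ theory of $x\partial^2+(2\nu+3)\partial$ on the half-line (Metafune et al. (2022, Theorem 4.2)).

## 3. Examples

In this section, $y_j=x_j^{1/2}$ and $F(y)=f(x)$. If all $c_j=1$, then

$$8\mathcal Lf=\sum_{j,k}\rho_{jk}F_{jk}+\sum_j\beta_j\frac{F_j}{y_j},\qquad\beta_j=4\nu_j+5.\tag{6}$$

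**(A) Heavy tails and poles.** Let $S=x_1+\dots+x_d$. The densities proportional to $(1+S)^{-d-\varepsilon}$, $\varepsilon>0$, satisfy B3. So do the unbounded densities proportional to $S^{-\alpha}e^{-S}$, $0<\alpha<d/2-1$. Hence (3) holds for them, for all $R$ and $\nu$.

**(B) A missing term.** Let $c_j=1$ and $\nu_j=-5/4$ for all $j$, and let $f(x)=\prod_j2\pi^{-1/2}x_j^{1/2}e^{-x_j}$. Then $F$ is a Schwartz function, and B2 follows from (6). Condition (5) holds with $\phi^{(j)}=F_j|_{y_j=0}$, the integral being $O(t\log(1/t))$. The additional term is $4d\pi^{-d}(3/2-2\log2)$. For $d=1$, we have $\|\gamma\|^2=3/(16\pi)$, so the integrated squared bias is asymptotically about $3.43$ times the value given by (3).

**(C) A faster rate.** Let $d=2$, $c_1=c_2=1$, $R=I$ and $\nu=(-7/4,0)'$, so that $(\beta_1,\beta_2)=(-2,5)$. The function $u=\{(1+y_1)^2+y_2^2\}^{-5/2}$ satisfies $u_{11}+u_{22}+5u_2/y_2=0$. Take $F$ proportional to $u-y_1u_1$, which is positive. Applying $1-y_1\partial/\partial y_1$ to the equation for $u$ gives $\gamma=0$. Also $f=O((1+S)^{-5/2})$ and $\nabla f=O((1+S)^{-7/2})$. Hence $M_n=o(n^{-2/3})$, and the case in Theorem 2(iii) does occur.

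## 4. Conclusion

For fixed $c_j$, $R$ and $\nu$, we have found exactly which densities give the rate $n^{-4/(d+4)}$, and exactly which give the two-term expansion. The conditions involve only $\|f\|$, $\|\gamma\|$ and $\mathcal E(f)$, and they differ only in whether $\mathcal E(f)$ is finite or zero. For the parameters not covered by Theorem 4, Theorem 2 applies, but we have not decided whether its conditions reduce to B3. Data-driven selection of the parameters is not treated.

## Appendix. Proofs of Theorems 1–4

Replacing $X_{ij}$ by $X_{ij}/c_j$ multiplies the integrated squared bias and variance, $\|\gamma\|^2$, $\mathcal V$, $\mathcal E$ and the additional term in Theorem 3 by the same factor $\prod_jc_j$. So we assume $c_j=1$. In the lemmas, $f$ need not be a density, and the positive constants $C,\kappa$ depend only on $d,R,\nu$ unless a subscript indicates otherwise. Later they may also depend on the functions considered, except in (2) and (A.8).

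Let $a_j=\nu_j+3/2$ and $A_t^*=A_{t/2}\cup A_t\cup A_{2t}$. For $0<\theta\le1$, put

$$Y_j^\theta=(x_j+\theta b)\exp(\theta\nu_j\sigma_j^2+\theta^{1/2}\sigma_jZ_j),$$

$$T_bg(x)=E[g(Y^1)],\quad S_bg(x)=\int_0^1E[g(Y^\theta)]d\theta,\quad Q_\theta g(x)=E[e^{L|Z|}|g(Y^\theta)|].$$

Here $L$ is a numerical constant that may increase from line to line. Note that $E[\hat f_b]=T_bf$. We also write

$$Dg=\Big(\sum_jg_j^2+\sum_{j,k}x_jx_kg_{jk}^2\Big)^{1/2},\quad w(u)=\min(u,1/u),\quad w_b(x)=w(m(x)/b).$$

Since $\sigma_j\le1$, the ratio $m(Y^\theta)/(m(x)+\theta b)$ lies between $C^{-1}e^{-|Z|}$ and $Ce^{|Z|}$. Moreover, $\sigma_j^2\le b/(m(x)+b)\le\theta^{-1}w(m(x)/b+\theta)$. Therefore

$$w(m(x)/b+\theta)\le Ce^{|Z|}w_b(Y^\theta),\qquad\max_j\sigma_j\le C\theta^{-1/2}e^{|Z|}w_b^{1/2}(Y^\theta).\tag{A.1}$$

**Lemma A.1** *For all $b,t>0$ and $0<\theta\le1$:*

*(i) $\|Q_\theta g\|\le C\|g\|$ and $\|Q_1g\|_{\{m\le t\}}\le C(t/b)^{1/2}\|g\|$. If $t\le b$, the last $\|g\|$ may be replaced by $\|w_b^2g\|$.*

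*(ii) $K_b(x,s)\le C\prod_j\{b(x_j+b)\}^{-1/2}$ and $\int K_b(x,s)dx\le C$.*

*(iii) $b^{d/2}\int K_b^2(x,s)dx$ is at most $C\prod_js_j^{-1/2}$, and it tends to $(4\pi)^{-d/2}|R|^{-1/2}\prod_js_j^{-1/2}$ as $b\to0$.*

**Proof** The density of $Z$ multiplied by $e^{L|z|}$ is at most $Ce^{-\kappa|z|^2}$, and $\sigma_j^2\asymp b/(x_j+b)$. Hence the kernel of $Q_\theta$ is at most $C\prod_jk(x_j,s_j)$, where

$$k(x,s)=s^{-1}h(u)e^{-\kappa h^2(u)v^2},\quad u=x+\theta b=se^v,\quad h^2(u)=\frac{u+b}{\theta b}\ge1.$$

Clearly $\int k\,ds\le C$. For $|v|\le1$ we have $h(u)\asymp h(s)$, and for $|v|>1$ we have $he^{-\kappa h^2v^2}\le Ch^{-1}e^{-\kappa v^2/2}$. Thus

$$\int e^{pv}h(se^v)e^{-\kappa h^2(se^v)v^2}dv\le C,\qquad p=1,\ 3/2,\tag{A.2}$$

and the contribution of $|v|>1$ tends to zero as $b\to0$ with $s$ fixed. The case $p=1$ gives $\int k\,dx\le C$.

If $\theta=1$, then $h^2(u)\le2u/b$. So $k\le C(bu)^{-1/2}$ and $\int_0^tk\,dx\le Ct/b$. Schur's test now proves the two inequalities in (i), and (A.1) gives the weighted version. Part (ii) also follows.

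For $\theta=1$, the bound $s^{-1}h(u)\le C(bs)^{-1/2}e^{v/2}$ and (A.2) with $p=3/2$ give the inequality in (iii). They also show that the region where some $|v_j|>1$ is negligible. On the remaining region, substitute $v_j=(b/s_j)^{1/2}z_j$. Dominated convergence gives the limit $\prod_js_j^{-1/2}$ times the integral of the squared $N(0,R)$ density. $\square$

**Lemma A.2** *If $g,\mathcal Lg\in L^2_{loc}(\Omega)$, then*

$$\|Dg\|_{A_t}\le C(\|\mathcal Lg\|_{A_t^*}+t^{-1}\|g\|_{A_t^*}),\tag{A.3}$$

$$\|Dg\|_{A_t}\le C(\|\mathcal Lg\|_{A_t^*}+\|\nabla g\|_{A_t^*}).\tag{A.4}$$

**Proof** Put $G(y)=g(x)$, $y_j=x_j^{1/2}$, and let $H$ be the Hessian of $G$. Then $g_j=G_j/(2y_j)$, $Dg\asymp|H|+\sum_j|G_j|/y_j$, and $dx=2^d\prod_jy_j\,dy$.

Cover the image of $A_t$ by the grid cubes of side $t^{1/2}/10$ that meet it. The doubled cubes lie in the image of $A_t^*$ and have bounded overlap. On each of them, $\prod_jy_j$ is comparable to a constant. The interior $H^2$ estimate (Gilbarg and Trudinger (1983, Theorem 9.11)), applied to (6) after rescaling to a unit cube, gives (A.3) on summation.

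For (A.4), use instead the boxes $\prod_j[\ell_j,1.1\ell_j]$, $\ell_j\in1.1^{\mathbb Z}$, that meet the image of $A_t$. The enlarged boxes $B=\prod_j[\ell_j/1.1,1.21\ell_j]$ have the same three properties as the doubled cubes. Take a cutoff $0\le\chi\le1$, supported in $B$ and equal to one on the smaller box, with $|\chi_i|\le C/\ell_i$. We localize the classical Miranda–Talenti identity:

$$\kappa|H|^2\le\operatorname{tr}(RHRH)=(\operatorname{tr}RH)^2-\sum_{i,j,k,l}\rho_{ij}\rho_{kl}N_{ijkl},\qquad N_{ijkl}=G_{ij}G_{kl}-G_{il}G_{jk}.$$

A cyclic permutation of the indices changes $N_{ijkl}$ at most in sign. In bounding its integral, we may therefore suppose that $\ell_j$ is the smallest of $\ell_i,\ell_j,\ell_k,\ell_l$. Since $N_{ijkl}=\partial_i(G_jG_{kl})-\partial_k(G_jG_{il})$,

$$\Big|\int\chi^2N_{ijkl}\,dy\Big|\le C\int\chi|H|\frac{|G_j|}{\ell_j}dy.$$

This holds for smooth $G$, and for $G\in H^2(B)$ by approximation. Young's inequality and (6) give

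$$\int\chi^2|H|^2dy\le C\int_B\Big\{(\mathcal Lg)^2+\sum_jG_j^2/y_j^2\Big\}dy.$$

Multiply by $\prod_j\ell_j$ and sum over the boxes. $\square$

Suppose that $f,\gamma\in L^2$, and put $e(t)=\|Df\|_{A_t}$. Since $\|\gamma\|_{A_t^*}\to0$ as $t\to0$, Lemma A.2 gives

$$e(t)\le C(\|\gamma\|+\|f\|/t),\qquad\mathcal E(f)\le\limsup_{t\to0}e^2(t)\le C\mathcal E(f).\tag{A.5}$$

Summing (A.3) over dyadic layers gives $\|Df\|_{\{m>t\}}<\infty$ for every $t>0$. Also,

$$\|w_b^pDf\|^2\le C\sum_{k\in\mathbb Z}4^{-p|k|}e^2(2^kb),\qquad p=1/2,\ 2.\tag{A.6}$$

In particular, $w_b^2Df\in L^2$. If $\mathcal E(f)<\infty$, then $e$ is bounded on $(0,\infty)$ and $w_b^{1/2}Df\in L^2$.

**Lemma A.3** *As $b\to0$, $T_bg\to g$ and $S_bg\to g$ in $L^2$ for every $g\in L^2$. If $f,\gamma\in L^2$, then almost everywhere:*

*(i) $|b^{-1}(T_bf-f)-S_b\gamma|\le C\int_0^1\theta^{-1/2}Q_\theta(w_b^{1/2}Df)\,d\theta$, provided that $\mathcal E(f)<\infty$;*

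*(ii) $D(T_bf)\le CQ_1(Df)$;*

*(iii) $|\mathcal LT_bf-T_b\gamma|\le CQ_1(w_b^{1/2}Df)$.*

**Proof** First let $f\in C_c^\infty(\Omega)$. Realize $\theta^{1/2}Z$ as the value at time $\theta$ of a Brownian motion with covariance $R$. Itô's formula gives

$$\frac1b\frac{d}{d\theta}E[f(Y^\theta)]=E\Big[\sum_j\tilde a_jf_j(Y^\theta)+\frac12\sum_{j,k}\rho_{jk}\zeta_j\zeta_k(Y_j^\theta Y_k^\theta)^{1/2}f_{jk}(Y^\theta)\Big],$$

where

$$\zeta_j=\sigma_j(Y_j^\theta/b)^{1/2},\qquad\tilde a_j=\frac{Y_j^\theta}{x_j+\theta b}+\Big(\nu_j+\frac12\Big)\zeta_j^2.$$

Uniformly in $x$, $b$ and $\theta$,

$$\frac{Y_j^\theta}{x_j+\theta b}=1+O(\sigma_je^{2|Z|}),\qquad\frac{\sigma_j^2(x_j+\theta b)}b=1+O(\sigma_j^2).$$

Hence $|\zeta_j-1|+|\tilde a_j-a_j|\le C\sigma_je^{2|Z|}$. Integration over $\theta$ and (A.1) prove (i). The same formula gives $\|E[f(Y^\theta)]-f\|\le Cb\|Df\|$. By density and Lemma A.1(i), the first assertion of the lemma follows.

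Next, write $Y=Y^1$ and $Y_j=ue^v$, with $u=x_j+b$ and $v=\nu_j\sigma_j^2+\sigma_jZ_j$. Primes denote derivatives in $x_j$. Since $\sigma_j$ equals $(b/u)^{1/2}$ times a smooth positive function of $b/u\in[0,1]$,

$$|v|+|uv'|+|u^2v''|\le C\sigma_j(1+|Z|).$$

With $\xi_j=Y_j'(x_j/Y_j)^{1/2}=(x_j/u)^{1/2}e^{v/2}(1+uv')$, it follows that

$$|Y_j'-1|+|x_jY_j''|+|\xi_j-1|\le C\sigma_je^{2|Z|}.$$

Now (ii) and (iii) follow from (A.1) and the identities

$$\partial_jT_bf=E[Y_j'f_j(Y)],$$

$$(x_jx_k)^{1/2}\partial_j\partial_kT_bf=E[\xi_j\xi_k(Y_jY_k)^{1/2}f_{jk}(Y)]+1(j=k)E[x_jY_j''f_j(Y)].$$

It remains to pass to general $f$. All $x$-derivatives of $K_b(x,\cdot)$ belong to $L^2$, locally uniformly in $x\in(-b,\infty)^d$. So $T_bf$ is smooth there, and its derivatives at a point are continuous in $f\in L^2$. By this fact, Lemma A.1(i) and mollification, (i)–(iii) hold for compactly supported $H^2$ functions.

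Apply them to $\chi_\varepsilon f$, where $\chi_\varepsilon(s)=\prod_j\chi(\varepsilon\log s_j)$ and $\chi\in C_c^\infty(\mathbb R)$ equals one near zero. For fixed $x\in\Omega$ and $b$, we have $(Y_j^\theta)^{\pm1}\le C_{x,b}e^{|Z|}$. Hence, for $\varepsilon\le1$,

$$D(\chi_\varepsilon f)(Y^\theta)\le C_{x,b}e^{2|Z|}(|f|+Df)(Y^\theta),\qquad1\le C_{x,b}e^{|Z|}w_b(Y^\theta).$$

By Lemma A.1(i), $Q_1(|f|+w_b^2Df)$ is finite almost everywhere. So is $\int_0^1\theta^{-1/2}Q_\theta(|f|+w_b^{1/2}Df)d\theta$ when $\mathcal E(f)<\infty$. Let $\varepsilon\to0$ and use dominated convergence. $\square$

**Lemma A.4** *If $f\in L^2$, then $b^{-1}(T_bf-f)\to\mathcal Lf$ in the sense of distributions on $\Omega$ as $b\to0$.*

**Proof** For $f\in C_c^\infty(\Omega)$, this follows from Lemma A.3(i). By density, it suffices to show that, for $\varphi\in C_c^\infty(\Omega)$ and small $b$,

$$|\langle T_bf-f,\varphi\rangle|\le C_\varphi b\|f\|.$$

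Write $Y=\Psi(x;b,b^{1/2}Z)$, where

$$\Psi_j(x;b,\eta)=(x_j+b)\exp\{\nu_j\sigma_j^2+\eta_j(\sigma_j^2/b)^{1/2}\}.$$

For $x$ in a compact box containing the support of $\varphi$ in its interior, $\Psi$ is smooth near $(b,\eta)=(0,0)$, and $\Psi(x;0,0)=x$. So there is $\varepsilon>0$ such that, for $b,|\eta|\le\varepsilon$, a change of variables gives

$$\int\varphi(x)f(\Psi(x;b,\eta))dx=\langle f,\varphi_{b,\eta}\rangle.$$

Here $\varphi_{b,\eta}$ is jointly smooth, is supported in a fixed compact set, and $\varphi_{0,0}=\varphi$. By Taylor's theorem, $\varphi_{b,\eta}-\varphi$ is a term linear in $\eta$ plus $O(b+|\eta|^2)$ in $L^2$.

Put $\eta=b^{1/2}Z$ and take expectations over $\{b^{1/2}|Z|\le\varepsilon\}$. The linear term vanishes by symmetry. The indicator of the complementary event is at most $C_\varphi be^{|Z|}$, so that event contributes at most $C_\varphi b\langle|\varphi|,Q_1f+|f|\rangle\le C_\varphi b\|f\|$. $\square$

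**Lemma A.5** *There is $\delta\in(0,1/4]$, depending only on $d,R,\nu$, with the following property. If $f,\gamma\in L^2$, $b(t)\ge t/\delta$, and $b(t)\to0$ as $t\to0$, then*

$$\mathcal E(f)^{1/2}\le C\limsup_{t\to0}t^{-1}\|T_{b(t)}f-f\|_{A_t^*}.$$

**Proof** Let $b=b(t)\ge4t$ and $\eta(t)=\|\gamma\|_{A_t^*}+t^{-1}\|T_bf-f\|_{A_t^*}$. Apply (A.3) to $f-T_bf$, and use $|\mathcal LT_bf|\le CD(T_bf)$. This gives $e(t)\le C\eta(t)+C\|D(T_bf)\|_{A_t^*}$. By Lemma A.3(ii), Lemma A.1(i) and (A.6),

$$e(t)\le C\eta(t)+C_1(t/b)^{1/2}\sum_{k\in\mathbb Z}4^{-|k|}e(2^kb).\tag{A.7}$$

Choose $\delta$ so that $3C_1\delta^{1/2}\le1/2$. We may assume that $\eta$ is bounded on some interval $(0,t_0]$.

By (A.5), $\mu_\varepsilon=\sup_{t>0}e(t)/(1+\varepsilon/t)$ is finite for every $\varepsilon>0$. Since $b\ge t$, we have $e(2^kb)\le2^{|k|}\mu_\varepsilon(1+\varepsilon/t)$. Thus (A.7) yields

$$\mu_\varepsilon\le\max\Big\{\sup_{t>t_0}e(t),\ C\sup_{t\le t_0}\eta(t)+\mu_\varepsilon/2\Big\}.$$

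So $\mu_\varepsilon$ is bounded independently of $\varepsilon$, and $e$ is bounded. We can now take upper limits under the sum in (A.7), and obtain $\limsup e\le C\limsup\eta+\frac12\limsup e$. The claim follows from (A.5). $\square$

**Proof of Theorem 1** We have

$$n\int V[\hat f_b(x)]dx=\int f(s)\int K_b^2(x,s)\,dx\,ds-\|T_bf\|^2.$$

So (i) follows from Lemma A.1, by dominated convergence if $\mathcal V(f)<\infty$ and by Fatou's lemma otherwise.

By Lemma A.1(ii), $T_bf$ is bounded and integrable. Hence $\|T_bf-f\|=\infty$ if $f\notin L^2$. Let $f\in L^2$, and suppose that $b^{-1}\|T_bf-f\|$ is bounded along a sequence $b\to0$. Lemma A.4 then shows that $\gamma\in L^2$, and that

$$r_b(f)=b^{-1}(T_bf-f)-\mathcal Lf$$

tends weakly to zero along this sequence. Lemma A.3(i), Minkowski's inequality, (A.5) and (A.6) show that, for every real $g$ with $g,\mathcal Lg\in L^2$,

$$\limsup_{b\to0}\|r_b(g)\|^2\le C\mathcal E(g).\tag{A.8}$$

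Conversely, Lemma A.5 with $b(t)=t/\delta$ gives $\mathcal E(f)\le C\limsup\|r_b(f)\|^2$ under B2, because $\|\gamma\|_{A_t^*}\to0$. Along any sequence for which $\|r_b(f)\|$ is bounded, weak convergence gives

$$b^{-2}\|T_bf-f\|^2=\|\gamma\|^2+\|r_b(f)\|^2+o(1).\tag{A.9}$$

These facts prove (ii).

For (iii), take $b=t^{1/3}$ with $t$ small. By (ii) and Lemma A.1(i),

$$\|f\|_{A_t}\le\|T_bf-f\|+\|T_bf\|_{A_t}\le Cb+C(t/b)^{1/2}\le Ct^{1/3}.$$

On $A_t\cap(0,t^{-d}]^d$, use the Cauchy–Schwarz inequality. On the rest of $A_t$, we have $\prod_jx_j^{-1/2}\le t^{1/2}$. Hence

$$\int_{A_t}f(x)\prod_jx_j^{-1/2}dx\le Ct^{1/3}\{\log(1/t)\}^{d/2}+t^{1/2}.$$

This is summable over $t=2^{-k}$, and the weight is bounded on $\{m>t_0\}$ for every $t_0>0$. $\square$

**Proof of Theorem 2** First, $\|T_{b_n}f-f\|\to0$ forces $b_n\to0$. Otherwise a subsequence tends to some $b_0\in(0,\infty]$. If $b_0=\infty$, Lemma A.1(ii) gives $f=0$, which is impossible. If $b_0<\infty$, dominated convergence shows that $g=T_{b_0}f$ equals $f$ almost everywhere. Then $g=T_{b_0}g$ everywhere, and $g$ is continuous on $[0,\infty)^d$ and vanishes at infinity. Since $K_{b_0}>0$, this is impossible at a maximum point of $g$.

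Put $\varepsilon_n=n^{-2/(d+4)}$. Sufficiency in (i) follows from Theorem 1 with $b=\varepsilon_n$. Conversely, suppose that $MISE[\hat f_{b_n}]\le C\varepsilon_n^2$. Then $f\in L^2$ and $b_n\to0$. Theorem 1(i) gives $b_n\ge\kappa\varepsilon_n$ for large $n$. Thus $\|T_{b_n}f-f\|\le C\varepsilon_n\le Cb_n$, and B2 holds by Theorem 1(ii).

For small $t$, let $n(t)$ be the largest $n$ with $\kappa\varepsilon_n\ge t/\delta$. Then $\varepsilon_{n(t)}\le Ct$. Lemma A.5 with $b(t)=b_{n(t)}$ gives $\mathcal E(f)<\infty$, which proves (i). If $MISE[\hat f_{b_n}]=o(\varepsilon_n^2)$, the same argument gives $\gamma=0$ and $\mathcal E(f)=0$. This is the necessity in (iii).

In (ii), (c) implies (a) by Theorem 1, and (a) implies (b). Assume (b). Then B2 holds, and Theorem 1(i) and (A.9) give $\|r_{\varepsilon_n}(f)\|\to0$. Apply Lemma A.5, taking for $b(t)$ the smallest $\varepsilon_n\ge t/\delta$. Since $b(t)\le Ct$ and $\|\gamma\|_{A_t^*}\to0$, we obtain $\mathcal E(f)=0$.

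Finally, assume (c). Then $M_n\to0$, so near-minimizers of the MISE tend to zero and satisfy (3). If $\gamma\ne0$, minimizing the two leading terms gives (4) and $b^*$. If $\gamma=0$, take $b=N\varepsilon_n$ and let $N\to\infty$ after $n\to\infty$. This gives (4) and the sufficiency in (iii). $\square$

**Proof of Theorem 3** Condition (5) implies $\mathcal E(f)<\infty$. By (A.9) and the preceding proof, it suffices to find $\lim\|r_b(f)\|^2$.

Approximate $\phi^{(j)}$ in $L^2$ by $\tilde\phi^{(j)}\in C_c^\infty((0,\infty)^{d-1})$, taken to be zero unless $\nu_j=-5/4$. With $\chi\in C_c^\infty(\mathbb R)$ equal to one near zero, put

$$G^{(j)}(x)=\chi(x_j)\tilde\phi^{(j)}(x_{-j}),\qquad\tilde f=\sum_jx_j^{1/2}G^{(j)}.$$

Since $\beta_j=0$ whenever $G^{(j)}\ne0$, (6) shows that $\tilde f$ and $\mathcal L\tilde f$ are bounded, with bounded support. Moreover, $\tilde f$ satisfies (5) with $\tilde\phi^{(j)}$, so

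$$\mathcal E(f-\tilde f)\le\frac{\log2}4\sum_j\int(\phi^{(j)}-\tilde\phi^{(j)})^2dx_{-j}.$$

By (A.8) and the linearity of $r_b$, it suffices to treat $\tilde f$.

Let $\nu_j=-5/4$, $G=G^{(j)}$ and $g=x_j^{1/2}G$. The LN moment formula gives

$$E[Y_j^{1/2}]-x_j^{1/2}=b^{1/2}\lambda(x_j/b),\qquad\lambda(u)=\frac{u+1}{(u+2)^{1/2}}-u^{1/2},$$

and $\lambda(u)=O(u^{-3/2})$ as $u\to\infty$. Hence $b^{-1}(T_bg-g)=b^{-1/2}\lambda(x_j/b)G+\Delta_b$, where

$$b\Delta_b=x_j^{1/2}(T_bG-G)+E[(Y_j^{1/2}-x_j^{1/2})\{G(Y)-G(x)\}].$$

On bounded sets, $|E[Y-x]|$, $E|Y-x|^2$ and $E[(Y_j^{1/2}-x_j^{1/2})^2]$ are uniformly $O(b)$, so $\Delta_b$ is bounded there. Outside a large ball, $|\Delta_b|\le Cb^{-1}P(Y\in\operatorname{supp}G)\le Cb^{-1}e^{-\kappa|x|/b}$, by the Gaussian tail bound applied to the largest coordinate of $x$.

At a fixed $x\in\Omega$, we have

$$E[Y_k-x_k]=a_kb+o(b),\qquad E[(Y_k-x_k)(Y_l-x_l)]=\rho_{kl}(x_kx_l)^{1/2}b+o(b),$$

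and $E|Y-x|^4=O(b^2)$. So Taylor's theorem gives $b^{-1}(T_bg-g)\to\mathcal Lg$ pointwise. Therefore $\Delta_b\to\mathcal Lg$ pointwise, and in $L^2$ by dominated convergence. It follows that

$$\Big\|r_b(\tilde f)-\sum_jb^{-1/2}\lambda(x_j/b)G^{(j)}\Big\|\to0.$$

The terms of the sum are asymptotically orthogonal, because $x_j$ is bounded away from zero on the support of $G^{(k)}$ for $k\ne j$. Hence

$$\|r_b(\tilde f)\|^2\to\int_0^\infty\lambda^2(u)du\,\sum_j\int(\tilde\phi^{(j)})^2dx_{-j}.$$

The substitution $u+1=(z+z^{-1})/2$ gives

$$\int_0^\infty\lambda^2(u)du=\int_0^1\frac{z(1-z)}{1+z}dz=\frac32-2\log2.\qquad\square$$

**Proof of Theorem 4(i)** By Theorem 2, we have to derive B3 from B2 and $\mathcal E(f)<\infty$. We show below that, in each of the three cases,

$$\|\nabla g\|\le C(\|g\|+\|\mathcal Lg\|)\qquad\text{for all }g\in C_c^\infty(\mathbb R^d),\tag{A.10}$$

the norms being taken over $\Omega$.

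Granting this, let $g=T_bf$, which is smooth up to the boundary. Since $m(Y)/b\ge C^{-1}e^{-|Z|}$, Lemma A.3(ii) gives $\|Dg\|\le C\|\min(1,m/b)Df\|<\infty$. Apply (A.10) to $\chi(x/N)g$, where $\chi\in C_c^\infty(\mathbb R^d)$ equals one on the unit ball. The commutator of $\mathcal L$ with this cutoff, applied to $g$, is bounded by $C(|g|+|\nabla g|)1(|x|\ge N)$. So (A.10) holds for $g$ itself. By Lemma A.3(iii) and (A.6),

$$\|\nabla T_bf\|\le C\Big(\|f\|+\|\gamma\|+\sup_te(t)\Big).$$

Letting $b\to0$ gives $\nabla f\in L^2$. Summing (A.4) over dyadic layers then gives B3.

*Case 3.* Integration by parts gives $\langle\mathcal Lg,g'\rangle=(\nu_1+5/4)\|g'\|^2$, which implies (A.10).

*Case 2.* Here $\beta_k\ge1$. Put $G(y)=g(x)$, $v=G_1$, $\Gamma=8\mathcal Lg$ and $J=\prod_ky_k$. The function $G$ is smooth and even in each variable. Differentiating (6) gives

$$\Gamma_1=\sum_{k,l}\rho_{kl}v_{kl}+\sum_k\beta_k\frac{v_k}{y_k}-\beta_1\frac v{y_1^2}.$$

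Multiply by $-vJ$ and integrate by parts. With a subscript $J$ referring to $L^2(J\,dy)$, we obtain

$$\langle\Gamma,v_1+v/y_1\rangle_J=\sum_{k,l}\rho_{kl}\langle v_k,v_l\rangle_J+\beta_1\|v/y_1\|_J^2+\sum_k(\beta_k-1)I_k-\sum_{k<l}\rho_{kl}\int\frac{v^2J}{y_ky_l}dy,$$

where $I_k=\frac12\int_{y_k=0}v^2\prod_{l\ne k}y_l\,dy_{-k}\ge0$. Since $\langle v_1,v/y_1\rangle_J=-I_1=0$, we have

$$\Lambda^2:=\|v_1+v/y_1\|_J^2=\|v_1\|_J^2+\|v/y_1\|_J^2.$$

If $\rho_{kl}\le0$ for all $k\ne l$, the right-hand side of the identity is at least $\kappa\Lambda^2$. If $d=2$, its last term equals $2\rho_{12}\langle v/y_1,v_2\rangle_J$, so the right-hand side is at least

$$\Lambda^2+\|v_2\|_J^2+2\rho_{12}\langle v_1+v/y_1,v_2\rangle_J\ge(1-\rho_{12}^2)\Lambda^2.$$

In both situations $\Lambda\le C\|\Gamma\|_J$, and hence $\|g_1\|\le C\|\mathcal Lg\|$. The other coordinates are treated in the same way.

*Case 1.* Now $2\mathcal L=\sum_j(x_j\partial_j^2+\alpha_j\partial_j)$, with $\alpha_j=2\nu_j+3>1/2$. The operator $x\partial^2+\alpha\partial$ generates a time-scaled squared Bessel process (Revuz and Yor (1999, Chapter XI, §1)). Its transition density is $p_\tau(x,s)=\tau^{-1}p(x/\tau,s/\tau)$, where

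$$p(x,s)=s^{\alpha-1}e^{-x-s}\Phi(xs),\qquad\Phi(z)=z^{(1-\alpha)/2}I_{\alpha-1}(2z^{1/2}).$$

The function $\Phi$ is smooth and positive on $[0,\infty)$. As $z\to\infty$, the standard asymptotics of the Bessel function give $\Phi(z)\asymp z^{1/4-\alpha/2}e^{2\sqrt z}$ and $\Phi'(z)/\Phi(z)=z^{-1/2}+O(z^{-1})$. Consequently,

$$p(x,s)+(1+x)^{1/2}|\partial_xp(x,s)|\le C\omega(s)e^{-(\sqrt x-\sqrt s)^2/2},\tag{A.11}$$

where $\omega(s)=s^{\alpha-1}$ for $s\le1$ and $\omega(s)=s^{-1/2}$ for $s>1$. To check this, put $\Delta=|\sqrt x-\sqrt s|$. If $x,s\ge1$, use $s/x\le(1+\Delta)^2$ and $\partial_xp/p=O((1+\Delta)x^{-1/2})$. Otherwise use $x,s\le(1+\Delta)^2$.

The right-hand side of (A.11) is the kernel of a bounded operator on $L^2(0,\infty)$. Its part with $s\le1$ is Hilbert–Schmidt since $\alpha>1/2$, and Schur's test applies to its part with $s>1$. By scaling, the operators with kernels $p_\tau$ are bounded uniformly in $\tau$.

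The kernel $H(x,s)=\int_0^\infty|\partial_xp_\tau(x,s)|d\tau$ is homogeneous of degree $-1$, and

$$\int_0^\infty H(1,s)s^{-1/2}ds=\iint\frac{|\partial_xp(x,s)|}{(xs)^{1/2}}dx\,ds\le C\int_0^\infty\frac{\omega(s)\,ds}{\{s(1+s)\}^{1/2}}<\infty.$$

So $H$ is also bounded on $L^2(0,\infty)$ (Hardy et al. (1952, Theorem 319)).

Let $P_\tau$ be the tensor product of the $d$ semigroups. Dynkin's formula gives $g=P_1g-2\int_0^1P_\tau\mathcal Lg\,d\tau$. The derivative in $x_1$ of the first term has norm at most $C\|g\|$. By Minkowski's inequality, the derivative of the second term has $L^2(dx_{-1})$ norm at most $C\int H(x_1,s)\|\mathcal Lg(s,\cdot)\|_{L^2}ds$. The same holds for the other coordinates, and (A.10) follows. $\square$

**Proof of Theorem 4(ii)** We construct densities satisfying B2 that depend on $p\in\{1/2,0,-1/4\}$. We show that $p=1/2$ gives $\mathcal E(f)=0$ and $f_1\notin L^2$, that $p=0$ gives $0<\mathcal E(f)<\infty$, and that $p=-1/4$ gives $\mathcal E(f)=\infty$. The assertion then follows from Theorem 2.

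Relabel so that $\nu_1\le-5/4$. Let $\chi(y)=\chi_0(y_1)\chi_1(y_{-1})\ge0$ be smooth, where $\chi_0=1$ near zero, $\chi_0=0$ for $y_1\ge1/2$, and $0\ne\chi_1\in C_c^\infty((0,\infty)^{d-1})$.

If $\nu_1=-5/4$, let $f$ be proportional to $y_1\{\log(1/y_1)\}^{-p}\chi(y)$. By (6), $\gamma=O(y_1^{-1}\{\log(1/y_1)\}^{-p-1})$ as $y_1\to0$, so B2 holds. Also $f_k\in L^2$ for $k\ge2$, and $\|f_1\|_{A_t}\asymp\{\log(1/t)\}^{-p}$. This gives the three conclusions.

Now let $d\ge2$ and $\nu_1<-5/4$, so that $\beta_1<0$. Consider the equation

$$U''+(2i\rho_{12}+\beta_1/z)U'-U=0,\qquad z>0.$$

Its limiting characteristic roots at infinity are $-i\rho_{12}\pm(1-\rho_{12}^2)^{1/2}$. Hence it has a nonzero solution with $|U|+|U'|=O(e^{-\kappa z})$ as $z\to\infty$ (Coddington and Levinson (1955, Chapter 3, §8)). At the regular singular point $z=0$, the exponents are $0$ and $1-\beta_1>1$, and the Frobenius series with exponent $0$ has no linear term. So $U$ is bounded and $U'=O(z^\kappa)$ as $z\to0$. Define

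$$u^{(N)}(x)=N^{-1}\operatorname{Re}\{U(Ny_1)e^{iNy_2}\}\chi(y).$$

In (6), the leading terms cancel by the equation for $U$. On the fixed bounded support, this leaves

$$|\mathcal Lu^{(N)}|+\sum_{k\ge2}|\partial u^{(N)}/\partial x_k|\le Ce^{-\kappa Ny_1}.$$

These functions therefore have $L^2$ norm $O(N^{-1})$. On $A_t$ with $t$ small,

$$\frac{\partial u^{(N)}}{\partial x_1}=\frac{\chi_1(y_{-1})}{2y_1}\operatorname{Re}\{U'(Ny_1)e^{iNy_2}\},$$

and this vanishes unless $t<x_1\le2t$. Its norm on $A_t$ is at most $Cw(N^2t)^\kappa$. For $t=N^{-2}$, this norm has a positive limit as $N\to\infty$, by the Riemann–Lebesgue lemma and because $U$ is analytic and nonconstant.

Put $N_k=2^{k^2}$, and let $f$ be proportional to

$$e^{-(x_1+\dots+x_d)}+\varepsilon\sum_{k\ge1}k^{-p}u^{(N_k)}(x).$$

This is positive for small $\varepsilon>0$, because $|u^{(N)}|\le C/N$. It satisfies B2, and $f_j\in L^2$ for $j\ge2$. Furthermore, for small $t$,

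$$\|f_1\|_{A_t}\le Ct^{1/2}+C\sum_kk^{-p}w(N_k^2t)^\kappa.$$

At $t=N_k^{-2}$, the contributions other than that of $u^{(N_k)}$ are exponentially small in $k$, so $\|f_1\|_{A_t}\asymp k^{-p}$ for large $k$. These layers are disjoint, and the three conclusions follow. $\square$

## References

Berens, H. and Lorentz, G. G. (1972) "Inverse theorems for Bernstein polynomials", *Indiana University Mathematics Journal*, 21, 693–708.

Bertin, K. and Klutchnikoff, N. (2011) "Minimax properties of beta kernel estimators", *Journal of Statistical Planning and Inference*, 141, 2287–2297.

Bouezmarni, T. and Rombouts, J. V. K. (2010) "Nonparametric density estimation for multivariate bounded data", *Journal of Statistical Planning and Inference*, 140, 139–152.

Chen, S. X. (2000) "Probability density function estimation using gamma kernels", *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

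Coddington, E. A. and Levinson, N. (1955) *Theory of Ordinary Differential Equations*, New York: McGraw-Hill.

Ditzian, Z. and Totik, V. (1987) *Moduli of Smoothness*, New York: Springer.

Gilbarg, D. and Trudinger, N. S. (1983) *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Berlin: Springer.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952) *Inequalities*, 2nd ed., Cambridge: Cambridge University Press.

Igarashi, G. (2016a) "Weighted log-normal kernel density estimation", *Communications in Statistics - Theory and Methods*, DOI:10.1080/03610926.2014.963623.

Igarashi, G. (2016b) "Multivariate density estimation using a multivariate weighted log-normal kernel", Discussion Paper No. 1340, Department of Policy and Planning Sciences, University of Tsukuba.

Igarashi, G. and Kakizawa, Y. (2020) "Multiplicative bias correction for asymmetric kernel density estimators revisited", *Computational Statistics and Data Analysis*, 141, 40–61.

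Kabgani, A. and Lotfian, E. (2026) "Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation", arXiv:2605.20550.

Kakizawa, Y. (2022) "Multivariate elliptical-based Birnbaum–Saunders kernel density estimation for nonnegative data", *Journal of Multivariate Analysis*, 187, 104834.

Maier, V. (1978) "$L_p$-approximation by Kantorovič operators", *Analysis Mathematica*, 4, 289–295.

Metafune, G., Negro, L. and Spina, C. (2022) "Degenerate operators on the half-line", arXiv:2201.04398.

Ouimet, F. (2026) "Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target", arXiv:2602.10103.

Revuz, D. and Yor, M. (1999) *Continuous Martingales and Brownian Motion*, 3rd ed., Berlin: Springer.

Totik, V. (1984) "An interpolation theorem and its applications to positive operators", *Pacific Journal of Mathematics*, 111, 447–481.

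van Eeden, C. (1985) "Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous", *Annals of the Institute of Statistical Mathematics*, 37, 461–472.
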